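\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\Target}{\mathcal{T}}
\newcommand{\RA}{\mathcal{RA}}
\newcommand{\Hist}{\mathit{Hist}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\problembox}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{#1}}\end{center}}
\DeclareMathOperator{\interior}{int}

\title{Undecidability of Reset Controller Synthesis\\ for Linear Delay Systems from a Given State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
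A reset controller for a delay hybrid system selects the history from which a mode is started. The known synthesis method is complete on the condition that the reach-avoid set of each mode can be calculated. This paper shows that, when the history must end at a given state, synthesis is undecidable already for a single linear mode without inputs. We construct one equation $\dot x(t)=Ax(t)+Bx(t-\pi)$ with rational matrices for which no algorithm decides, given a rational state, whether some continuous history ending at that state leads into a fixed box without leaving the cube $[-1,1]^n$. For a second equation of this form, staying in the cube forever is undecidable. The reach-avoid result also holds with delay $1$, and hence with entirely rational data, if the cube is replaced by a union of five convex polytopes. The proofs use the fact that one history acts as an arbitrarily long input sequence when the solution is sampled at multiples of the delay, and they let the safe set perform the sampling.
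\end{abstract}

\section{Introduction}

Hybrid systems describe devices in which software switches a physical process among several modes of operation. When measurements or commands arrive late, each mode obeys a delay differential equation (DDE), and one speaks of a delay hybrid system \cite{bai}. A solution of a DDE is determined by a whole segment of past values, its \emph{history}. This offers a means of control with no delay-free counterpart. Even if the physical state cannot be changed at a switch, the stored data from which the new mode starts can be overwritten.

Su et al.\ \cite{su} developed this idea into reset controller synthesis for delay hybrid systems, a third design mechanism next to feedback and switching logic. For each mode they inner-approximate the set of histories that reach a target safely, and they then prune a finite graph. Their completeness statement assumes that these reach-avoid sets can be calculated explicitly. Other techniques for unbounded time, based on barrier certificates \cite{prajna,xue,kiss} or on stability estimates \cite{feng}, also rest on sufficient conditions. The basic question is therefore whether a complete algorithm exists, at least for linear modes such as those in the running example of \cite{su}.

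Earlier undecidability results do not settle this question. They use switching \cite{henzinger,asarin}, nonlinear vector fields \cite{graca}, optimization in the feedback loop \cite{lofberg}, integer variables \cite{zhao}, or temporal specifications over a set of initial states \cite{karimov}. The closest one is due to Fijalkow et al.\ \cite{fijalkow}. It concerns discrete-time linear systems that receive, at every step, a fresh input from a finite union of affine subspaces. For linear systems with convex input sets, \cite{fijalkow,dantam} prove hardness relative to problems of Skolem type. A linear DDE has no input and no switching, and all choices are made before time $0$. Without its delayed term, a given state has a single orbit, as in the continuous Skolem problem \cite{bell,chonev}, for which we know of no undecidability result.

We prove that one constant delay is enough for undecidability. The argument has three steps. (i) Halting of a register machine is expressed by time-invariant linear inequalities on a sequence of vectors. (ii) The history of a linear DDE is chosen so that the values of the solution at multiples of the delay approximate any prescribed sequence that tends to zero. (iii) The solution cannot be prescribed between these times, so we add to each inequality a nonnegative signal, called a gate, that vanishes only at the sampling times. A fixed safe set then tests the samples and ignores the rest.

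The results are the following. In each of them the equation and the sets are fixed, and the only input is the rational state at which the history must end.
\begin{itemize}
\item Reach-avoid synthesis is undecidable for a linear DDE with rational matrices and delay $\pi$, with the cube $[-1,1]^n$ as safe set and a box as target (Theorem~\ref{thm:cube}).
\item It is undecidable with rational matrices and delay $1$ when the safe set is a union of five convex rational polytopes (Theorem~\ref{thm:rational}).
\item Synthesis for safety alone is undecidable with rational matrices, delay $\pi$, the cube as safe set, and continuous histories (Theorem~\ref{thm:safety}).
\end{itemize}
The positive instances are solved inside the interiors of the sets, while the negative ones are unsolvable in the closed sets. It also follows that no mechanically checkable class of certificates is sound and complete for unreachability in linear delay hybrid automata (Corollary~\ref{cor:dha}). To our knowledge, undecidability was not known for any of these problems. The dimension $n$ is fixed but large, and we leave open the case in which the safe set is convex and both the matrices and the delay are rational.

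\paragraph{Organization.} Sect.~\ref{sec:pre} fixes the model and the problems. Sect.~\ref{sec:lp} carries out step (i), and Sect.~\ref{sec:dde} builds a linear DDE for steps (ii) and (iii). The main theorems are proved in Sect.~\ref{sec:main}, and Sect.~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\paragraph{Notations.} We write $\norm{\cdot}$ for the maximum norm and $\norm{\cdot}_1$ for the sum norm. The all-ones vector is $\one$, and $\mathbf e_j$ is the $j$th unit vector. Inequalities and the positive part $x^+=\max(x,0)$ are taken coordinate-wise. The set of continuous maps from $I$ to $U$ is $C(I,U)$. We abbreviate ``computably enumerable'' to c.e.

\subsection{Linear Delay Differential Equations}

We study equations
\begin{equation}\label{eq:dde}
\dot x(t)=Ax(t)+Bx(t-\tau),\qquad A,B\in\Q^{n\times n},\quad \tau>0.
\end{equation}
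Each history $\phi\in C([-\tau,0],\R^n)$ has a unique continuous extension $x^\phi$ to $[-\tau,\infty)$ that satisfies \eqref{eq:dde} for $t>0$. On bounded intervals it depends continuously on $\phi$ \cite{hale}. For a safe set $\Safe\subseteq\R^n$, a target $\Target\subseteq\Safe$ and a state $s$, put
\begin{align*}
\RA&=\{\phi \mid \exists\, t^*\ge0:\ x^\phi(t^*)\in\Target \text{ and } x^\phi(t)\in\Safe \text{ for } -\tau\le t\le t^*\},\\
\Hist(s)&=\{\phi\in C([-\tau,0],\Safe)\mid \phi(0)=s\}.
\end{align*}
The first set is the reach-avoid set of \cite{su}.

\begin{defn}[Winning and Viable States]
A state $s$ is \emph{winning} if $\Hist(s)\cap\RA\neq\emptyset$. It is \emph{viable} if $x^\phi$ stays in $\Safe$ forever for some $\phi\in\Hist(s)$. It is \emph{strictly} winning, or strictly viable, if the same holds with $\Safe$ and $\Target$ replaced by their interiors.
\end{defn}

\subsection{Delay Hybrid Automata}

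A delay hybrid automaton (dHA) \cite{bai,su} has finitely many modes. Each mode $q$ carries a DDE, a domain to which its solutions are confined, and a set $\Init(q)$ of initial histories. Each edge carries a guard, a duration, and a reset map that sends the state before the jump to a set of histories for the next mode. Our lower bounds need only the automaton $\mathcal H_s$ with one mode, no edges, dynamics \eqref{eq:dde}, domain $\Safe$ and initial set $\Hist(s)$.

\subsection{Problem Formulation}

In \cite{su} a controller restricts the initial set and redefines the reset maps, and synthesis fails if the initial set becomes empty. The corresponding decision problem is the following.

\problembox{\textbf{Reset Controller Synthesis.} For a dHA, a safe set and a target, decide whether there are a nonempty $\Init^r\subseteq\Init$ and reset maps under which every maximal execution reaches the target and is safe until then.}

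For $\mathcal H_s$ the answer is yes exactly when $s$ is winning. The same question arises at any jump of a dHA whose resets may overwrite the stored past but must keep the current state $s$.

\section{Encoding Computations by Linear Inequalities}\label{sec:lp}

For the rest of the paper fix a c.e.\ set $E$ of positive integers. The letter $\nu$ denotes a positive integer, and $w=1/\nu$. This section expresses $\nu\in E$ by linear inequalities that tolerate errors. Its ingredients are classical: recurrent networks with piecewise linear activation simulate machines \cite{siegelmann}, and linear programs evaluate circuits and certain complementarity problems \cite{dobkin,mangasarian}. We prove the quantitative form that we need.

\subsection{Register Machines as Rectified Recurrences}

There is a register machine that halts, when started with $\nu$ in its first register and $0$ in the others, exactly if $\nu\in E$ \cite{minsky}. Apart from one halting instruction, its instructions are increments and tests. A test branches on whether a register is zero and decrements it if it is not. We may assume that the first instruction increments a spare register.

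\begin{lem}\label{lem:relu}
There is a matrix $W\in\Q^{d\times d}$ with $\sum_{i,j}|W_{ij}|\le\frac14$ such that, for every $\nu$, in the orbit
\begin{equation}\label{eq:orbit}
X_0=\mathbf e_1+w\,\mathbf e_2,\qquad X_k=(WX_{k-1})^+ ,
\end{equation}
the last entry of $X_k$ is positive if and only if the machine halts on $\nu$ within $k$ steps.
\end{lem}

\begin{proof}
Represent a configuration by the register values $R_j$, the indicators $q_i\in\{0,1\}$ of the current instruction, and a flag $Z_i=(q_i-R_j)^+$ for each test $i$ of a register $j$. The flag is $1$ if test $i$ is current and its register is zero, and is $0$ otherwise.

The next values $q'$ and $R'$ are integer linear functions of $(q,R,Z)$. An increment $i$ passes $q_i$ to its successor and adds $q_i$ to its register. A test $i$ passes $Z_i$ to its zero branch, passes $q_i-Z_i$ to its other branch, and subtracts $q_i-Z_i$ from its register. The halting instruction passes its indicator to itself. Since $q',R'\ge0$ and $Z_i'=(q_i'-R_j')^+$, one step has the form $X\mapsto(W_0X)^+$ with an integer matrix $W_0$.

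Order the coordinates so that the input register is first, the starting instruction second, and the halting instruction last. The initial configuration is $\nu\mathbf e_1+\mathbf e_2$. Dividing it by $\nu$, and $W_0$ by a large integer, multiplies each point of the orbit by a positive number.
\end{proof}

\begin{exmp}
A single test that repeats until its register is zero and then halts gives the map
\[
(R,q,Z,q_{\rm halt})\mapsto(R-q+Z,\ q-Z,\ 2q-2Z-R,\ q_{\rm halt}+Z)^+ .
\]
One of its orbits is $(2,1,0,0)$, $(1,1,0,0)$, $(0,1,1,0)$, $(0,0,0,1)$.
\end{exmp}

The bound on $W$ gives $\norm{X_k}_1\le\norm{WX_{k-1}}_1\le2\cdot4^{-k}$ for $k\ge1$. For $N\in\{0,1,\dots,\infty\}$ define
\[
V_N(c)=\sum_{k=1}^N2^{-k}\,c\cdot X_k,\qquad c^0=\one,\qquad c^1=\one+\mathbf e_d .
\]
Then $V_N(c^1)\ge V_N(c^0)$, with strict inequality exactly when the machine halts within $N$ steps. The next lemma provides dual multipliers for these values.

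\begin{lem}\label{lem:dual}
Let $c\in[1,2]^d$ and $N\in\{0,1,\dots,\infty\}$. There are vectors $Y_k$ with $\norm{Y_k}\le2^{1-k}$, and with $Y_N=0$ if $N$ is finite, such that $Y_0\cdot WX_0=V_N(c)$ and
\[
0\le Y_{k-1}\le Q_k\le3\cdot2^{-k}\one\quad(1\le k\le N),\qquad\text{where } Q_k=2^{-k}c+W^TY_k .
\]
\end{lem}

\begin{proof}
Let $N$ be finite. Choose diagonal $0/1$ matrices $D_k$ with $X_k=D_kWX_{k-1}$. Set $Y_N=0$ and $Y_{k-1}=D_kQ_k$. If $\norm{Y_k}\le2^{1-k}$, then every entry of $2^kQ_k$ lies in $[\frac12,\frac52]$, so all the bounds follow by downward induction. Moreover,
\[
Y_{k-1}\cdot WX_{k-1}=Q_k\cdot X_k=2^{-k}c\cdot X_k+Y_k\cdot WX_k ,
\]
and summing over $k$ gives $Y_0\cdot WX_0=V_N(c)$. For $N=\infty$, pass to a subsequence of finite horizons along which every $Y_k$ converges.
\end{proof}

\subsection{A Linear Test for Halting}

Let $m=2d+3$ and $J=3d+5$. Consider unknown vectors
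\[
\xi_k=(\hat X_k,\hat Y_k,\gamma_k,\varepsilon_k,\sigma_k)\in\R^d\times\R^d\times\R^3=\R^m\qquad(k\ge0),
\]
and call $\sigma=\sigma_0$ the \emph{slack}. The \emph{step inequalities} at $k\ge1$ are
\begin{subequations}\label{eq:step}
\begin{align}
\hat X_k&\ge-\sigma\one, & \hat X_k&\ge W\hat X_{k-1}-\sigma\one,\label{eq:primal}\\
\hat Y_{k-1}&\ge-\sigma\one, & \hat Y_{k-1}&\le\varepsilon_kc^1+W^T\hat Y_k+\sigma\one,\label{eq:dual}\\
2\gamma_{k-1}&\ge\gamma_k+c^0\cdot\hat X_k-\sigma, & 2\varepsilon_k&\le\varepsilon_{k-1}+\sigma,\label{eq:acc}
\end{align}
\end{subequations}
and the \emph{initial inequalities} are
\begin{equation}\label{eq:init}
-\sigma\one\le\hat X_0-\varepsilon_0X_0\le\sigma\one,\qquad \hat Y_0\cdot WX_0-\gamma_0\ge4J\sigma .
\end{equation}
Subtracting the smaller side from the larger one in each inequality brings them into the form
\begin{equation}\label{eq:matrix}
F\xi_0+G\xi_{k-1}+H\xi_k\ge0\quad(k\ge1),\qquad (L_0+wL_1)\xi_0\ge0,
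\end{equation}
with rational matrices that do not depend on $\nu$. We say that an inequality holds \emph{up to $\eta$} if its left side in \eqref{eq:matrix} is at least $-\eta$.

The idea is that $\gamma_0$ bounds $\varepsilon_0V_\infty(c^0)$ from above and $\hat Y_0\cdot WX_0$ bounds $\varepsilon_0V_\infty(c^1)$ from below, both up to a multiple of $\sigma$. The last inequality in \eqref{eq:init} asks for a larger gap than the slack alone can produce.

\begin{lem}\label{lem:lp}
\begin{itemize}
\item[(i)] If $\nu\in E$, there is a sequence $\xi_k\to0$ with $\sigma>0$ for which every left side in \eqref{eq:matrix} is at least $\sigma$.
\item[(ii)] Suppose that the machine does not halt on $\nu$ within $N$ steps, where $0\le N<\infty$. Let $\xi_0,\dots,\xi_N$ have $\sigma\ge0$ and satisfy \eqref{eq:init}, and \eqref{eq:step} for $1\le k\le N$, up to $\eta\ge0$. Then
\[
3\sigma\le\eta+2^{-N-1}\norm{\xi_N}.
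\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Take $Y_k$ from Lemma~\ref{lem:dual} with $c=c^1$ and $N=\infty$. Put
\[
\hat X_k=X_k,\quad \hat Y_k=Y_k,\quad \gamma_k=\sum_{j>k}2^{k-j}c^0\cdot X_j,\quad \varepsilon_k=2^{-k},\quad \sigma=\frac{V_\infty(c^1)-V_\infty(c^0)}{4J+1},
\]
and $\sigma_k=0$ for $k\ge1$. The last inequality of \eqref{eq:init} holds with margin $\sigma$. All the others hold even after the term containing $\sigma$ is deleted.

(ii) Put $\rho=\sigma+\eta$. We first bound $\hat Y_0\cdot WX_0$ from above. Induction with \eqref{eq:acc} gives $\varepsilon_k\le2^{-k}\varepsilon_0+\rho$. Write $WX_{k-1}=X_k-U_k$, so that $U_k\ge0$ and $\norm{X_k}_1+\norm{U_k}_1\le2\cdot4^{-k}$. By \eqref{eq:dual},
\begin{align*}
\hat Y_{k-1}\cdot WX_{k-1}
&\le\varepsilon_k\,c^1\cdot X_k+\hat Y_k\cdot WX_k+\rho\,(\norm{X_k}_1+\norm{U_k}_1)\\
&\le2^{-k}\varepsilon_0\,c^1\cdot X_k+\hat Y_k\cdot WX_k+6\rho\,4^{-k}.
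\end{align*}
Summing over $1\le k\le N$ and using $\norm{WX_N}_1\le 2^{-N}$ yields
\begin{equation}\label{eq:upper}
\hat Y_0\cdot WX_0\le\varepsilon_0V_N(c^1)+2\rho+2^{-N}\norm{\xi_N}.
\end{equation}

Next we bound $\gamma_0$ from below. Take $Y_k$ and $Q_k$ from Lemma~\ref{lem:dual} with $c=c^0$ and horizon $N$. Multiply the two inequalities \eqref{eq:primal} by the nonnegative vectors $Q_k-Y_{k-1}$ and $Y_{k-1}$, respectively, and add them. This gives
\[
2^{-k}c^0\cdot\hat X_k\ge Y_{k-1}\cdot W\hat X_{k-1}-Y_k\cdot W\hat X_k-3d\rho\,2^{-k}.
\]
By \eqref{eq:acc} we also have $2^{1-k}\gamma_{k-1}-2^{-k}\gamma_k\ge2^{-k}(c^0\cdot\hat X_k-\rho)$, and \eqref{eq:init} gives $Y_0\cdot W\hat X_0\ge\varepsilon_0V_N(c^0)-\rho/2$. Summing and using $Y_N=0$, we obtain
\begin{equation}\label{eq:lower}
\gamma_0\ge\varepsilon_0V_N(c^0)-(3d+2)\rho-2^{-N}\norm{\xi_N}.
\end{equation}

By hypothesis $V_N(c^1)=V_N(c^0)$. Hence \eqref{eq:init}, \eqref{eq:upper} and \eqref{eq:lower} imply
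\[
4J\sigma-\eta\le(J-1)(\sigma+\eta)+2^{1-N}\norm{\xi_N}.
\]
Thus $3J\sigma\le J\eta+2^{1-N}\norm{\xi_N}$, and the claim follows because $J\ge4$.
\end{proof}

\section{Reach-avoid Analysis for Linear DDEs}\label{sec:dde}

We now build a linear DDE whose samples play the role of the vectors $\xi_k$. From here on $\tau\in\{1,\pi\}$.

\subsection{Histories as Input Sequences}

Which values a solution of a linear DDE can take at one instant is the classical question of pointwise completeness \cite{popov}. We need to prescribe values, approximately, at all multiples of the delay at once, while acting only on the first delay interval.

\begin{lem}[Sampling]\label{lem:sample}
Let $(a_k)_{k\ge0}$ be a real sequence that tends to $0$, let $\psi_0\in C([0,\tau],\R)$, and let $\eta>0$. There is a smooth $\psi$ with compact support in $(0,\tau)$ such that the continuous function $f$ defined by
\[
f(0)=a_0,\qquad \dot f(t)=\begin{cases}-2f(t)+\psi_0(t)+\psi(t),&0<t<\tau,\\-2f(t)+f(t-\tau),&t>\tau,\end{cases}
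\]
satisfies $|f(k\tau)-a_k|\le\eta$ for all $k\ge0$. Moreover, $f$ is bounded, is Lipschitz, and tends to $0$.
\end{lem}

\begin{proof}
Suppose $|f|\le M$ on $[t_0-\tau,t_0]$, where $t_0\ge\tau$. Variation of constants gives $|f(t_0+\theta)|\le\frac12(1+e^{-2\theta})M$ for $0\le\theta\le\tau$. So the bound $M$ persists forever, and the same estimate then holds for all $\theta\ge0$. Hence $\limsup_{t\to\infty}|f(t)|\le M/2$. Applying this for arbitrarily large $t_0$ shows $f\to0$. The equation then shows that $\dot f$ is bounded.

For $\theta\in[0,\tau]$ and complex $\zeta$ with $|\zeta|<1$, let $\Phi(\theta,\zeta)=\sum_{k\ge0}f(k\tau+\theta)\zeta^k$. Then
\[
\partial_\theta\Phi=(\zeta-2)\Phi+\psi_0+\psi,\qquad \Phi(0,\zeta)=a_0+\zeta\,\Phi(\tau,\zeta).
\]
Write $\widehat\psi(\zeta)=\int_0^\tau e^{(\zeta-2)(\tau-\theta)}\psi(\theta)\,d\theta$ and $D(\zeta)=1-\zeta e^{(\zeta-2)\tau}$. Solving the equation in $\theta$ gives
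\begin{equation}\label{eq:gf}
D(\zeta)\sum_{k\ge1}f(k\tau)\zeta^{k-1}=a_0e^{(\zeta-2)\tau}+\widehat{\psi_0}(\zeta)+\widehat\psi(\zeta).
\end{equation}
On the closed unit disc we have $|D|\ge1-e^{-\tau}\ge\frac12$.

Let $\mathcal V$ be the uniform closure, on this disc, of the real vector space of all $\widehat\psi$ with $\psi$ smooth and compactly supported in $(0,\tau)$. Concentrating $\psi$ near a point shows that $e^{\theta\zeta}\in\mathcal V$ for every $\theta\in[0,\tau]$. Hence $((e^{\theta\zeta}-1)/\theta)^j\in\mathcal V$ for each $j\ge0$ and all small $\theta>0$. Letting $\theta\to0$ gives $\zeta^j\in\mathcal V$. So $\mathcal V$ contains every entire function with real Taylor coefficients.

Choose $N$ with $|a_k|\le\eta/2$ for $k>N$, and let $P(\zeta)=\sum_{k=1}^Na_k\zeta^{k-1}$. Choose $\psi$ so that the right side of \eqref{eq:gf} is within $\eta/4$ of $DP$ on the disc. Then $\sum_{k\ge1}f(k\tau)\zeta^{k-1}$ is within $\eta/2$ of $P$ for $|\zeta|<1$. By Cauchy's estimates, their coefficients differ by at most $\eta/2$.
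\end{proof}

The function $f$ may be very large between the sampling times. This does no harm, because \eqref{eq:matrix} is homogeneous. We can scale $f$ down until a fixed nonnegative signal dominates it away from these times.

\begin{lem}[Gating]\label{lem:gate}
Let $\Gamma\ge0$ be continuous on an interval $I$. Assume that $I$ is compact, or that $I=[0,\infty)$ and $\Gamma$ is eventually periodic. Let $\ell$ be bounded and Lipschitz on $I$, with $\ell\ge c>0$ at every zero of $\Gamma$. Then $\Gamma+\lambda\ell\ge\lambda c/2$ on $I$ for all sufficiently small $\lambda>0$.
\end{lem}

\begin{proof}
For some $\rho>0$ we have $\ell\ge c/2$ at all points within distance $\rho$ of a zero of $\Gamma$. On the rest of $I$, the function $\Gamma$ has a positive lower bound, by compactness and periodicity, and $\ell$ is bounded.
\end{proof}

\subsection{The Base System}

A superscript $\tau$ denotes evaluation at $t-\tau$, and a second-order equation stands for two coordinates. Let $\mu\in(0,\frac1{32}]$ be rational; it will be fixed in Sect.~\ref{sec:main}. The base system consists of the equations
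\begin{subequations}\label{eq:base}
\begin{gather}
\dot z=p_z^\tau,\qquad \dot u=-2u+v-z,\qquad \dot v=v-3u^\tau+v^\tau-z^\tau+p_v^\tau,\label{eq:signal}\\
\dot b_0=2b_1+p_0^\tau,\qquad \dot b_1=-2b_0+p_1^\tau,\label{eq:b}\\
\dot r=r+p_r^\tau,\qquad \ddot o_0=-4o_0,\qquad \ddot o_1=-4o_1,\qquad \dot p=0,\qquad \dot a=\mu z_m,
\end{gather}
\end{subequations}
and of the monitors defined below. Here $z,u,v\in\R^m$, the vectors $b_0,b_1$ have one entry for each row of $L_0$, and $r,o_0,o_1,a$ are scalars. We call $(z,u,v,b_0,b_1)$ the \emph{signal} and $p=(p_z,p_v,p_0,p_1,p_r)$ the \emph{ports}. The coordinate $a$ is always listed last.

In the state $s_\nu$ all these coordinates are zero, except for
\[
r=\tfrac14,\qquad o_0=\tfrac14,\qquad o_1=\frac{1-w^2}{4(1+w^2)},\qquad \dot o_1=\frac{w}{1+w^2}.
\]
Let $\alpha=\arctan w\in(0,\frac\pi4]$. On every solution with $x(0)=s_\nu$, the \emph{gates} $\Gamma_i=\frac14-o_i$ are
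\[
\Gamma_0(t)=\tfrac12\sin^2t,\qquad \Gamma_1(t)=\tfrac12\sin^2(t-\alpha)\qquad(t\ge0).
\]
So the input of the machine is the phase difference of two oscillators. The ports vanish for $t\ge0$. Their histories therefore act as continuous inputs on $[0,\tau]$ that vanish at time $\tau$, and have no later effect.

\begin{defn}[Monitor]
Let $i\in\{0,1\}$ and let $\ell$ be a rational linear form in the coordinates. The \emph{monitor} $[\Gamma_i;\ell]$ is a new coordinate $y$ with the equation $\dot y=\dot o_i-\dot r-\dot\ell$, in which every derivative on the right is replaced by its defining expression. Its value in $s_\nu$ is chosen so that
\begin{equation}\label{eq:monitor}
y(t)=1-\Gamma_i(t)-r(t)-\ell(t)\qquad(t\ge0)
\end{equation}
on every solution with $x(0)=s_\nu$. A vector of forms gives one monitor for each entry.
\end{defn}

At a zero of the gate, the constraint $y\le1$ says that $\ell\ge-r$. The base system has the monitors
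\begin{equation}\label{eq:inputmon}
[\Gamma_0;\,L_0z-b_0],\qquad[\Gamma_0;\,L_1z-b_1],\qquad[\Gamma_1;\,L_0z+b_0].
\end{equation}
It has the form \eqref{eq:dde}, with matrices independent of $\nu$. The state $s_\nu$ is rational, is computable from $\nu$, and has all entries in $(-1,1)$.

The monitors \eqref{eq:inputmon} test the initial inequalities. For $t\ge\tau$ the vector $z$ is a constant, say $\xi_0$, and there are constant vectors $\beta_0,\beta_1$ with
\begin{equation}\label{eq:rot}
b_0(t)=\beta_0\cos2t+\beta_1\sin2t,\qquad b_1(t)=\beta_1\cos2t-\beta_0\sin2t .
\end{equation}
At the zeros $t\ge\tau$ of their gates, the three vectors of forms in \eqref{eq:inputmon} take the values
\[
I_0=L_0\xi_0-\beta_0,\qquad I_1=L_1\xi_0-\beta_1,\qquad I_2=L_0\xi_0+\beta_0\cos2\alpha+\beta_1\sin2\alpha .
\]
Both $\cos2\alpha$ and $\sin2\alpha=w(1+\cos2\alpha)$ lie in $[0,1]$, and
\begin{equation}\label{eq:identity}
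I_0\cos2\alpha+I_1\sin2\alpha+I_2=(1+\cos2\alpha)(L_0+wL_1)\xi_0 .
\end{equation}
The step inequalities will be tested through the vector of forms
\[
\Lambda=Fz+G(z+v)+H(z+u).
\]

\subsection{Solutions of the Base System}

We first construct solutions for $\nu\in E$. Let
\[
r^*(t)=\tfrac18\bigl(1+\cos(\pi t/\tau)\bigr)\ \text{ for }0\le t\le\tau,\qquad r^*(t)=0\ \text{ for }t\ge\tau .
\]
This function protects the monitors while the signal is being loaded.

\begin{lem}\label{lem:yes}
Let $\nu\in E$. There are $\sigma>0$ and, for each $\lambda>0$, a history $\phi_\lambda$ that ends at $s_\nu$ and is constant except in the ports, whose solution has the following properties.
\begin{itemize}
\item[(i)] On $[0,\infty)$ we have $r=r^*$, and the signal is $\lambda$ times a bounded Lipschitz function independent of $\lambda$.
\item[(ii)] We have $z_m\ge0$ always and $z_m(t)=\lambda\sigma$ for $t\ge\tau$. Furthermore $z(t)+v(t)\to0$, and $\Lambda(k\tau)\ge\frac12\lambda\sigma\one$ for all $k\ge1$.
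\item[(iii)] If $\lambda$ is small enough, every coordinate other than $a$ stays in a compact subset of $(-1,1)$ on $[-\tau,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
Take $(\xi_k)$ and $\sigma$ from Lemma~\ref{lem:lp}(i). We first define the signal for $\lambda=1$, with zero history. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[\tau/2,\infty)$. Set $z=\chi\xi_0$. Let $(b_0,b_1)$ be $\chi$ times the functions \eqref{eq:rot}, with $\beta_j=L_j\xi_0-\frac\sigma4\one$.

Apply Lemma~\ref{lem:sample} to each coordinate of $(\xi_k)$, with $\psi_0=2\xi_0-z$ and a small $\eta$. With the resulting vector functions $f$ and $\psi$, put
\[
u=f-\xi_0,\qquad v=\psi\ \text{ on }[0,\tau],\qquad v(t)=u(t-\tau)\ \text{ for }t\ge\tau .
\]
Then $u(0)=v(0)=0$, and $v$ is continuous because $\psi(\tau)=0$. The equation for $u$ is a restatement of the one for $f$. For $t>\tau$ we have $\dot v=-2u^\tau+v^\tau-z^\tau$ and $v=u^\tau$, so the equation for $v$ holds there. On $[0,\tau]$ we let the equations for $z,v,b_0,b_1$ define the histories of their ports; for example, $p_v^\tau=\dot\psi-\psi$. These histories are continuous and end at $0$, as required. Since
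\[
\Lambda(k\tau)=F\xi_0+Gf((k-1)\tau)+Hf(k\tau),
\]
we get $\Lambda(k\tau)\ge\frac\sigma2\one$ for all $k\ge1$ if $\eta$ is small. Also $z(t)+v(t)=f(t-\tau)$ for $t\ge\tau$, and this tends to $0$.

Now multiply the signal and its ports by $\lambda$. Choose $p_r^\tau=\dot r^*-r^*$ on $[0,\tau]$. This function vanishes at $\tau$ and has modulus at most $\frac\pi8+\frac14<1$. Give all other coordinates constant histories. This proves (i) and (ii).

For (iii), only the monitors need an argument. We have $I_0=I_1=\frac\sigma4\one$ before scaling, and \eqref{eq:identity} gives $I_2\ge\frac\sigma2\one$. The zeros of $\Gamma_i+r^*$ are the zeros of $\Gamma_i$ in $[\tau,\infty)$. So Lemma~\ref{lem:gate} and \eqref{eq:monitor} give $y\le1-\lambda\sigma/8$ for every monitor $y$ and all small $\lambda$. Since $\Gamma_i+r^*\le\frac34$, we also have $y\ge0$ for small $\lambda$.
\end{proof}

Conversely, an arbitrary history need not make $v$ a delayed copy of $u$, nor bring $r$ to zero. Both defects grow exponentially, however, so they must be tiny at early times if the solution stays bounded for long. Below, $C$ denotes positive constants that depend only on $E$ and the chosen machine, and not on $\nu$, $\mu$ or the history.

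\begin{lem}\label{lem:no}
Consider a solution with $x(0)=s_\nu$ and $\norm{x(t)}\le1$ for $0\le t\le t^*$, where $t^*\ge16$. Put
\[
\delta=2e^{-t^*/2},\qquad N=\lfloor t^*/(2\tau)\rfloor,\qquad \xi_k=z(\tau)+u(k\tau),\qquad \sigma=z_m(\tau).
\]
Then $\sigma$ is the slack of $(\xi_k)$, we have $\norm{\xi_k}\le2$ for $0\le k\le N$, and the following hold.
\begin{itemize}
\item[(i)] For $1\le k\le N$,
\[
|r(k\tau)|\le\delta,\quad \norm{(z+v)(k\tau)-\xi_{k-1}}\le\delta,\quad \norm{\Lambda(k\tau)-F\xi_0-G\xi_{k-1}-H\xi_k}\le C\delta .
\]
\item[(ii)] The initial inequalities hold up to $3\delta$.
\item[(iii)] If $a(t^*)\ge\frac12$, then $\sigma\ge1/t^*$.
\end{itemize}
\end{lem}

\begin{proof}
Since $u(0)=0$, we have $\xi_0=z(\tau)=z(t)$ for all $t\ge\tau$. Let $\Delta=v-u^\tau$. For $t>\tau$ the delayed ports vanish, and \eqref{eq:base} gives $\dot\Delta=\Delta$ and $\dot r=r$. As $\norm{\Delta(t^*)}\le2$ and $|r(t^*)|\le1$, both are bounded by $\delta$ on $[\tau,t^*/2]$. This gives (i).

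The interval $[\tau,t^*/2]$ contains $\pi$ and $\pi+\alpha$. At these times the constraints $y\le1$ for the monitors \eqref{eq:inputmon} give $I_0,I_1,I_2\ge-\delta\one$. Now (ii) follows from \eqref{eq:identity}.

Finally, $a(\tau)\le\mu\tau\le\frac14$. So $a(t^*)\ge\frac12$ implies $\mu\sigma(t^*-\tau)\ge\frac14$, which gives (iii).
\end{proof}

In the next section we add coordinates that do not occur in the equations of the base system. Lemmas~\ref{lem:yes} and~\ref{lem:no} therefore continue to apply to its coordinates. New coordinates receive constant histories unless we say otherwise.

\section{Undecidability of Reset Controller Synthesis}\label{sec:main}

\subsection{Reach-avoid in the Cube}

For $\tau=\pi$ the gate $\Gamma_0$ vanishes exactly at the sampling times. The step inequalities can then be tested by monitors as well.

\begin{thm}\label{thm:cube}
For every c.e.\ set $E$ there are $n$, matrices $A,B\in\Q^{n\times n}$ and a computable sequence of states $s_\nu\in\Q^n\cap(-1,1)^n$ with the following property. For \eqref{eq:dde} with
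\[
\tau=\pi,\qquad\Safe=[-1,1]^n,\qquad\Target=\{x\in\Safe\mid x_n\ge\tfrac12\},
\]
the state $s_\nu$ is strictly winning if $\nu\in E$, and is not winning if $\nu\notin E$.
\end{thm}

\begin{proof}
Add the monitors $[\Gamma_0;\Lambda]$ to the base system. Recall that $x_n=a$.

Let $\nu\in E$ and use the history $\phi_\lambda$. The zeros of $\Gamma_0+r^*$ are the times $k\pi$ with $k\ge1$. By Lemmas~\ref{lem:yes} and~\ref{lem:gate}, the new monitors stay in $[0,1-\lambda\sigma/4]$ for small $\lambda$. Thus every coordinate other than $a$ stays in $(-1,1)$ forever. The coordinate $a$ starts at $0$, is nondecreasing, and is unbounded. When it reaches $\frac34$, the solution lies in $\interior\Target$ and has not left $\interior\Safe$.

Conversely, suppose that a solution with $x(0)=s_\nu$ stays in $\Safe$ up to a time $t^*$ at which $a(t^*)\ge\frac12$. Since $|\dot a|\le\mu$, we have $t^*\ge1/(2\mu)\ge16$, so Lemma~\ref{lem:no} applies. Assume that the machine does not halt on $\nu$ within $N$ steps. The new monitors give $\Lambda(k\pi)\ge-\delta\one$ for $1\le k\le N$. Hence these step inequalities and the initial inequalities hold up to $C\delta$. By Lemmas~\ref{lem:no}(iii) and~\ref{lem:lp}(ii),
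\begin{equation}\label{eq:contra}
\frac1{t^*}\le\sigma\le C\bigl(e^{-t^*/2}+2^{-t^*/(2\tau)}\bigr).
\end{equation}
This is impossible for $t^*\ge t_0$, where $t_0$ does not depend on $\nu$, $\mu$ or the history. We now fix $\mu$ so that $1/(2\mu)\ge t_0$. The assumption is then false. So the machine halts within $N$ steps, and $\nu\in E$.
\end{proof}

\begin{rem}
The conclusion is the same whether $\Safe$ and $\Target$ are taken open or closed. It also holds for other classes of histories. In the positive case the successful histories contain an open set, and hence a polynomial history with rational coefficients that ends at $s_\nu$. In the negative case the proof never uses a bound on the history. We make no claim of robustness under perturbations of $s_\nu$.
\end{rem}

\subsection{Reach-avoid with Rational Data}

Rescaling time turns Theorem~\ref{thm:cube} into a statement about delay $1$ and the matrices $\pi A,\pi B$. To remove $\pi$ altogether, we generate the sampling gate from the history. Such a gate changes sign, so we use its norm, and this is why the safe set will not be convex. The safe set must also force each zero of the gate to recur one delay later. The next lemma provides a gate that passes this test. Its proof is the logarithmic-derivative argument behind the Gauss--Lucas theorem \cite{rahman}.

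\begin{lem}\label{lem:packet}
Let $\tau=1$ and let $K\ge1$ be an integer. The system
\begin{equation}\label{eq:gh}
\dot g=-2g+h,\qquad \dot h=h-3g^\tau+h^\tau+p_h^\tau,\qquad \dot p_h=0\qquad(g,h,p_h\in\R^2)
\end{equation}
has a bounded solution, with $g=h=0$ on $[-1,0]$ and $p_h(0)=0$, such that on $[0,K+1]$ we have $\norm{g}\le\frac12\norm{h}$ and the zeros of $h$ are exactly the integers.
\end{lem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $P(\theta)=e^{4i\theta}\theta^{K+3}(1-\theta)^{K+3}$. Each derivative $P^{(j)}$ is $e^{4i\theta}$ times a nonzero polynomial. Suppose that its zeros $\zeta_l$ lie in the closed upper half-plane, as they do for $j=0$. If $\operatorname{Im}\theta\le0$ and $P^{(j)}(\theta)\ne0$, then
\[
\operatorname{Im}\frac{P^{(j+1)}(\theta)}{P^{(j)}(\theta)}=4+\sum_l\operatorname{Im}\frac1{\theta-\zeta_l}\ge4 .
\]
So the zeros of $P^{(j+1)}$ also lie in the closed upper half-plane. By induction, $|P^{(j+1)}|\ge4|P^{(j)}|$ on $\R$ for all $j$. In particular, no derivative of $P$ vanishes in $(0,1)$. On the other hand, $P^{(j)}(0)=P^{(j)}(1)=0$ for $j\le K+2$.

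For $0\le k\le K$ and $\theta\in[0,1]$ define
\[
g(k+\theta)=e^{-2\theta}P^{(K-k)}(\theta),\qquad h(k+\theta)=e^{-2\theta}P^{(K+1-k)}(\theta).
\]
These functions are continuous and satisfy $\dot g=-2g+h$, and $h(t)=g(t-1)$ for $t\ge1$. Continue them beyond $K+1$ by these two relations. They remain bounded, by the first paragraph of the proof of Lemma~\ref{lem:sample}. The equation for $h$ holds for $t>1$. On $[0,1]$ it defines $p_h^\tau=\dot h-h$, which vanishes at $t=1$. Finally, $\norm g\le|g|\le|h|/4\le\norm h/2$ on $[0,K+1]$.
\end{proof}

\begin{thm}\label{thm:rational}
For every c.e.\ set $E$ there are $n$, matrices $A,B\in\Q^{n\times n}$, a union $\Safe\subseteq[-1,1]^n$ of five convex rational polytopes, and a computable sequence of states $s_\nu\in\Q^n\cap\interior\Safe$ with the following property. For \eqref{eq:dde} with $\tau=1$ and $\Target=\{x\in\Safe\mid x_n\ge\frac12\}$, the state $s_\nu$ is strictly winning if $\nu\in E$, and is not winning if $\nu\notin E$.
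\end{thm}

\begin{proof}
Add \eqref{eq:gh} to the base system, with $g=h=p_h=0$ in $s_\nu$. Let $\Safe$ consist of the points of $[-1,1]^n$ that satisfy at least one of the conditions
\begin{subequations}
\begin{gather}
\norm{z+v}\le z_m+r,\label{eq:off}\\
\norm g\le\tfrac12\norm h+z_m+r\quad\text{and}\quad\Lambda+(\norm h+r)\one\ge0.\label{eq:on}
\end{gather}
\end{subequations}
Condition \eqref{eq:on} holds if and only if it holds with $\norm h$ replaced by one of the four forms $\pm h_1,\pm h_2$. So $\Safe$ is a union of five convex rational polytopes. The state $s_\nu$ satisfies \eqref{eq:off} strictly.

Let $\nu\in E$ and use $\phi_\lambda$. By Lemma~\ref{lem:yes}(i) and (ii), there is an integer $K\ge1$, independent of $\lambda$, such that \eqref{eq:off} holds strictly for $t\ge K+1$. It also holds strictly on $[-1,0]$. Take the solution $(\tilde g,\tilde h,\tilde p_h)$ of Lemma~\ref{lem:packet}, and let $(g,h,p_h)$ be $\sqrt\lambda$ times it. On $[0,K+1]$ the first inequality of \eqref{eq:on} is strict, because $z_m+r^*>0$. For the second, write $\Lambda=\lambda\tilde\Lambda$. If $\lambda\le1$, then
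\[
\Lambda+(\norm h+r^*)\one\ge\sqrt\lambda\,\bigl((\norm{\tilde h}+r^*)\one+\sqrt\lambda\,\tilde\Lambda\bigr).
\]
The zeros of $\norm{\tilde h}+r^*$ in $[0,K+1]$ are $1,\dots,K+1$, and $\tilde\Lambda\ge\frac\sigma2\one$ at these times. By Lemma~\ref{lem:gate}, the right side is positive for small $\lambda$. For small $\lambda$, all coordinates other than $a$ also stay in $(-1,1)$. So the solution remains in $\interior\Safe$ up to the time at which $a=\frac34$, and $s_\nu$ is strictly winning.

Conversely, suppose that a solution with $x(0)=s_\nu$ stays in $\Safe$ up to a time $t^*$ at which $a(t^*)\ge\frac12$. As before, $t^*\ge1/(2\mu)$, Lemma~\ref{lem:no} applies, and $\sigma\ge1/t^*$. Assume that the machine does not halt on $\nu$ within $N$ steps. The function $h-g^\tau$ equals its own derivative for $t>1$. So the argument of Lemma~\ref{lem:no} also gives $\norm{h(k)-g(k-1)}\le\delta$ for $1\le k\le N$.

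Let $N'\in\{0,\dots,N\}$ be maximal such that \eqref{eq:on} holds at the times $1,\dots,N'$. For $1\le k\le N'$,
\[
\norm{g(k)}\le\tfrac12\norm{g(k-1)}+\sigma+2\delta .
\]
Since $g(0)=0$, it follows that $\norm{g(k)}\le2\sigma+4\delta$ and $\norm{h(k)}\le2\sigma+5\delta$ for these $k$. Hence the step inequalities for $k\le N'$ hold up to $2\sigma+C\delta$, and so do the initial inequalities. Lemma~\ref{lem:lp}(ii) with horizon $N'$ gives
\[
\sigma\le C\delta+2^{-N'-1}\norm{\xi_{N'}} .
\]
If $N'=N$, the last term is at most $2^{-N}$. Otherwise \eqref{eq:off} holds at time $N'+1$. Then $\norm{\xi_{N'}}\le\sigma+2\delta$, and the last term is at most $\sigma/2+\delta$. In both cases we obtain \eqref{eq:contra}. For a sufficiently small fixed $\mu$ this is again impossible. So the machine halts within $N$ steps, and $\nu\in E$.
\end{proof}

\subsection{Safety}

So far the target has served to force a positive slack. Without a target, the continuity of the history can take over this role.

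\begin{thm}\label{thm:safety}
For every c.e.\ set $E$ there are $n$, matrices $A,B\in\Q^{n\times n}$ and a computable sequence of states $s_\nu\in\Q^n\cap(-1,1)^n$ with the following property. For \eqref{eq:dde} with $\tau=\pi$ and $\Safe=[-1,1]^n$, the state $s_\nu$ is strictly viable if $\nu\in E$, and is not viable if $\nu\notin E$.
\end{thm}

\begin{proof}
Delete $a$ from the system of Theorem~\ref{thm:cube}; it occurs in no other equation. Add
\[
\ddot o_2=-o_2+\tfrac1{16}p_o^\tau,\qquad \dot p_o=0,
\]
with $o_2=\frac18$ and $\dot o_2=p_o=0$ in $s_\nu$. Add also the monitor $y=[\Gamma_0;z_m-o_2]$, whose initial value is $\frac78$. For a history in $\Hist(s_\nu)$, the function $\omega(\theta)=1-p_o(\theta-\pi)$ is continuous and nonnegative on $[0,\pi]$, and $\omega(\pi)=1$. Variation of constants gives
\begin{equation}\label{eq:o2}
o_2(t)=\tfrac12r^*(t)-\tfrac1{16}\int_0^{\min(t,\pi)}\sin(t-\theta)\,\omega(\theta)\,d\theta\qquad(t\ge0).
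\end{equation}
In particular, $o_2(2\pi)=\frac1{16}\int_0^\pi\omega(\theta)\sin\theta\,d\theta>0$.

Let $\nu\in E$. Use $\phi_\lambda$ together with a function $\omega$ that satisfies $0<\omega\le1$ and $\int_0^\pi\omega\le\lambda^2$. By \eqref{eq:o2} and Lemma~\ref{lem:gate}, for small $\lambda$ and all $t\ge0$,
\[
1-y\ge\Gamma_0+\tfrac12r^*+z_m-\lambda^2\ge\tfrac12\lambda\sigma-\lambda^2>0 .
\]
For small $\lambda$ we also have $y\ge0$, and $o_2,\dot o_2,p_o$ stay in $(-1,1)$. The remaining coordinates stay in $(-1,1)$ by the proof of Theorem~\ref{thm:cube}. So $s_\nu$ is strictly viable.

Conversely, let a history in $\Hist(s_\nu)$ have a solution that stays in $\Safe$ forever. Parts (i) and (ii) of Lemma~\ref{lem:no} do not involve $a$, and we may let $t^*\to\infty$ in them. Together with the monitors $[\Gamma_0;\Lambda]$, they show that $r(k\pi)=0$ for $k\ge1$ and that $(\xi_k)$ satisfies \eqref{eq:matrix} exactly. The constraint $y(2\pi)\le1$ gives $\sigma\ge o_2(2\pi)>0$. If $\nu\notin E$, Lemma~\ref{lem:lp}(ii) would give $3\sigma\le2^{-N}$ for every $N$, a contradiction.
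\end{proof}

\begin{rem}
Prescribing the current state is essential here. If $\Safe$ is compact and convex, then some solution of \eqref{eq:dde} stays in $\Safe$ forever if and only if $\Safe$ contains a point $\bar x$ with $(A+B)\bar x=0$. Such a point is a constant solution. Conversely, integrating \eqref{eq:dde} shows that every limit point of the time averages of a safe solution is such a point. For rational polytopes this criterion is a linear program, as it is for ordinary differential equations \cite{dcosta}.
\end{rem}

\subsection{Consequences for Delay Hybrid Automata}

\begin{cor}\label{cor:dha}
Let $E$ be c.e.\ and undecidable. Take the equation and the sets from Theorem~\ref{thm:cube} or from Theorem~\ref{thm:rational}, and consider the one-mode linear automata $\mathcal H_{s_\nu}$.
\begin{itemize}
\item[(i)] Reset Controller Synthesis is undecidable for these automata.
\item[(ii)] No sound proof system with finite, algorithmically checkable certificates proves that $\Target$ is unreachable in $\mathcal H_{s_\nu}$ for every $\nu$ for which this is true.
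\item[(iii)] No computable function of $\nu$ bounds, for all winning $s_\nu$, the time needed to reach $\Target$.
\end{itemize}
\end{cor}

\begin{proof}
Synthesis for $\mathcal H_{s_\nu}$ succeeds exactly when $s_\nu$ is winning, that is, when $\nu\in E$. This gives (i). The target is unreachable in $\mathcal H_{s_\nu}$ exactly when $\nu\notin E$. A proof system as in (ii) would thus enumerate the complement of $E$ and make $E$ decidable. For (iii), the proofs of both theorems show that reaching $\Target$ at time $t^*$ forces the machine to halt within $t^*/(2\tau)$ steps. A computable bound would again decide $E$.
\end{proof}

Part (i) shows that the hypothesis in the conditional completeness theorem of \cite{su} cannot be met in general, even for linear modes. There is no computable representation of $\RA$ for which one can test whether $\Init\cap\RA$ is empty for all initial sets of the form $\Hist(s)$ with rational $s$. Part (ii) applies to barrier functionals of any degree and any template, as long as they have finite descriptions and their validity can be checked by an algorithm.

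\section{Conclusion}\label{sec:concl}

Choosing a history that ends at a given state is enough to make an autonomous linear DDE with one constant delay verify arbitrary halting computations. Reset controller synthesis from a given state is therefore undecidable. With rational matrices and delay $\pi$, this holds in a cube for both reach-avoid and safety objectives. With entirely rational data, it holds for reach-avoid objectives in a union of five polytopes.

Three cases are not covered by these results. The first combines a convex safe set with rational matrices and a rational delay. The second is that of small dimension, and in particular of scalar equations. The third is that of exponentially stable equations, since our construction uses unstable coordinates to force one signal to be a delayed copy of another.

\end{document}
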